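# On the Complexity of Query Containment in the Presence of Closed Linear Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afrati and Damigos proved that containment of conjunctive queries with arithmetic comparisons stays in NP when the containing query has closed constant upper bounds on any number of variables and a closed constant lower bound on one variable. We extend this theorem to linear arithmetic. Our containing queries have any number of closed linear comparisons, each with a bounded number of variables.

Containment is NP-complete if these comparisons put constant upper bounds on nonnegative combinations of variables, and bound one variable from below by affine expressions whose weights are nonnegative and sum to at most one. The contained query may have any order and difference comparisons. The limit on the sum can be dropped if the weight vectors form a chain.

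We also prove lower bounds. When the contained query may compare $X$ with $\kappa Y+c$ for any $\kappa\ge0$, each coefficient matrix of the containing query gives an NP-complete or a $\Theta_2^p$-complete problem, and we determine which. When it has only difference comparisons, we obtain such a dichotomy for all matrices outside one explicit family, in particular for all matrices with entries $0,\pm1$.

## 1. Introduction

Deciding whether one conjunctive query (CQ) is contained in another is NP-complete [7]. If the queries may compare variables with each other and with constants (CQACs), the problem becomes $\Pi_2^p$-complete [12, 13]. It is therefore natural to ask which comparisons can be added without leaving NP.

Afrati and Damigos [1, Theorem 5.1] showed that the containing query may have any number of comparisons $X\le c$ and one comparison $Z\ge c$. It may also have arbitrary closed comparisons on its head variables and, more generally, on its single-mapping variables. Their contained query has closed comparisons, a restriction that they later removed [2]. These results do not allow the containing query to say that $Z$ is the largest of three nondistinguished variables, that it exceeds two others by 30, or that it is above their average. We show that all these conditions can be allowed, and we identify where the NP test stops.

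A *linear comparison* has the form $a\cdot\overline X\ \theta\ c$, with $\theta\in\{<,\le,=,\ne,\ge,>\}$. In this paper the comparisons of the containing query are *closed*, so they form a system $A\overline X\le b$ over distinct variables. We assume that no row of $A$ is zero or a positive multiple of another row.

We call $A$ **pivoted** if all its negative entries lie in one column. Let $Z$ be the variable of that column and $\overline Y$ the other variables. After scaling the rows, the system reads

$$g_s\cdot\overline X\le c_s\quad(s=1,2,\dots),\qquad Z\ge p_i\cdot\overline Y+d_i\quad(i=1,2,\dots),\tag{1}$$

with $g_s,p_i\ge0$. The entries of the vectors $p_i$ are the *weights*. A pivoted matrix is

- **substochastic** if the entries of each $p_i$ sum to at most 1;
- a **chain** if any two vectors $p_i$ are comparable coordinatewise;
- **amplifying** if some weight exceeds 1 and no weight lies in $(0,1)$.

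For the contained query we consider three languages, each with all six operators $\theta$. The language Diff consists of $X\,\theta\,c$ and $X\,\theta\,Y+c$, so it includes every CQAC comparison. The language Scal consists of $X\,\theta\,\kappa Y+c$ with rational $\kappa\ge0$. The language Lin consists of all linear comparisons.

For a set $\mathcal A$ of matrices, $\mathrm{Cont}(\mathcal A,L)$ is the containment problem on inputs in which the containing query has its matrix in $\mathcal A$ and the contained query has its comparisons in $L$. The vector $b$ and the relational subgoals are unrestricted.

We obtain the following results.

**Query containment.** Call $A$ *$L$-tame* if it meets the condition for $L$ in this table.

| $L$ | Condition on $A$ |
|---|---|
| Diff | $A$ has at most one row, or $A$ or $-A$ is a chain or is substochastic |
| Scal | $A$ has at most one row, or $A$ or $-A$ is a chain |
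| Lin | $A$ has at most one row |

**Theorem 1.1.** *Let $L$ be Diff, Scal or Lin, and fix $r\ge1$.*

*(a) If $\mathcal A$ is a nonempty set of $L$-tame matrices with at most $r$ nonzero entries per row, then $\mathrm{Cont}(\mathcal A,L)$ is NP-complete.*

*(b) Let $A$ be a matrix that is not $L$-tame. If $L=\mathrm{Diff}$, assume also that neither $A$ nor $-A$ is amplifying. Then $\mathrm{Cont}(\{A\},L)$ is $\Theta_2^p$-complete.*

Thus, unless NP = coNP, no matrix can be added to the classes in (a), with the possible exception of amplifying matrices and their negatives when $L=\mathrm{Diff}$. The exception never occurs for matrices with entries $0,\pm1$.

Theorem 4.1 is a stronger form of (a) that also admits arbitrary closed linear comparisons on single-mapping variables. The theorem of [1] falls under its case $r=1$, in which all weights are zero. The extension is proper already for CQACs, since any number of comparisons $X\le Z$ are now allowed.

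**Example 1.2.** Let $L=\mathrm{Diff}$, and let the containing query have the comparisons $Z\ge a(X+Y)+c$ and $Z\ge W+d$, for a fixed rational $a$. Containment is NP-complete if $0<a\le1/2$, and $\Theta_2^p$-complete if $1/2<a\le1$.

**Acyclic queries and certain answers.** For CQACs with a pivoted, acyclic containing query, containment is decidable in polynomial time (Theorem 6.1). This confirms the acyclic case of a conjecture in the conclusions of [1]. The same algorithm computes the certain answers of a fixed pivoted CQAC over arbitrary CQAC views.

Sections 2 and 3 turn containment into a covering problem for polyhedra. Section 4 proves the upper bound. Section 5 proves the lower bounds and shows that the bound $r$ is needed; two of its reductions are in the appendices. Section 6 gives the polynomial algorithm.

### 1.1 Related work

*CQAC containment:* Klug [12] observed that one containment mapping suffices for certain one-sided comparisons. Afrati, Li and Mitra [3] and Afrati and Damigos [1] handled one opposite bound through a translation to Datalog. The closest work is [2]. It allows any contained CQAC, and proves membership in NP also when the containing query has a single order comparison. Its results on open comparisons in the containing query are not covered here. Sternbach and Cohen [16] reduce the number of test databases needed for order comparisons. Ibarra and Su [10] study the decidability of containment with unrestricted linear constraints.

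*Constraint satisfaction:* The negation of (1) is a max-closed constraint, a notion due to Jeavons and Cooper [11]. It is a semilinear Horn clause in the sense of Bodirsky and Mamino [6]. They place satisfiability in NP ∩ coNP for the translation-invariant case with constants, and in P for a restricted class of Horn clauses. These are the closest precedents for our substochastic and chain cases. In our setting the clauses are implicit and may be exponentially many. They also combine several lower bounds on $Z$ with threshold conditions that are not translation-invariant.

The row Lin of the table rests on known arguments, namely Helly's theorem and the hardness of adding a gap to linear programming [5]. Hernich, Lemos and Wolter [8] classify patterns of order comparisons in ontology-mediated queries by means of constraint satisfaction.

*Techniques:* Our treatment of chains uses the exchange step of policy improvement [9], as an existence argument. Appendix B uses repeated folding, a device familiar from the tent map and from polyhedral approximation [4], together with the standard dual-rail encoding for monotone circuits.

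## 2. Preliminaries

We write $Q_1=Q_{10}+\beta_1$ for the containing query and $Q_2=Q_{20}+\beta_2$ for the contained query. Here $Q_{i0}$ is the relational part and $\beta_i$ is the conjunction of comparisons. Every variable occurs in a relational subgoal. Queries have set semantics over the rationals or the reals. Numbers in the input are rational and written in binary.

A *term* is a variable or a constant. A *containment mapping* $\mu$ sends the variables of $Q_1$ to terms of $Q_2$ and fixes constants. It must send relational subgoals to relational subgoals and the head to the head.

Vectors are compared coordinatewise, and $x<y$ means strict inequality in every coordinate. The all-ones vector is $\mathbf 1$. Negating all values preserves each of our three languages, so $A$ and $-A$ give equivalent containment problems.

We use two standard facts [14]. Systems of strict and non-strict linear inequalities can be solved in polynomial time. A linear program with a finite optimum has an optimal solution whose size is polynomial in the number of variables and the size of the largest inequality, however many inequalities there are.

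The class $\Theta_2^p$ consists of the problems decidable in polynomial time with logarithmically many queries to an NP oracle. It contains coNP.

### 2.1 Testing containment with closed comparisons

Let $x_1,\dots,x_n$ be the variables of $Q_2$, and write each equation in $\beta_2$ as two inequalities. Let $P\subseteq\mathbb R^n$ be the polyhedron obtained by dropping the disequations and making all inequalities non-strict. The solutions of $\beta_2$ are the points of $P$ outside finitely many hyperplanes.

If none of finitely many hyperplanes contains a nonempty rational polyhedron, then the rational points that avoid all of them are dense in the polyhedron. Hence linear programming decides whether $\beta_2$ is satisfiable. We assume that it is, since otherwise containment holds trivially.

We also *preprocess* $Q_2$ in polynomial time. We replace each variable that is constant on $P$ by its value, and we identify variables that are equal on $P$. From now on $Q_2$, $P$ and $n$ refer to the result. If no variable remains, we add an unconstrained coordinate to $P$. We identify a conjunction of comparisons with its set of solutions.

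The following is the usual containment entailment, adapted to linear comparisons.

**Lemma 2.1.** *If $\beta_1$ is closed, then $Q_2\sqsubseteq Q_1$ if and only if $P\subseteq\bigcup_\mu\mu(\beta_1)$, where $\mu$ ranges over the containment mappings.*

*Proof.* Suppose that the inclusion holds. A valuation $\nu$ of $Q_2$ on a database is a point of $P$, so it satisfies some $\mu(\beta_1)$. Then $\nu\circ\mu$ is a valuation of $Q_1$ with the same answer.

Suppose that the inclusion fails. The union is closed, so the uncovered points form a nonempty relatively open subset of $P$. By density and preprocessing, this subset contains a rational solution $\nu$ of $\beta_2$ whose coordinates differ from each other and from all constants of the two queries. On the database $\nu(Q_{20})$, a valuation of $Q_1$ with the answer $\nu(\mathit{head}(Q_2))$ would have the form $\nu\circ\mu$ for a containment mapping $\mu$. No such valuation satisfies $\beta_1$. ∎

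## 3. The containment entailment as a covering problem

### 3.1 The pairs of queries considered

Following [1], a variable of $Q_1$ is *single-mapping* if all containment mappings agree on it. Head variables are examples. The notion refers to the preprocessed $Q_2$, just as the test used in [1] assumes that no equalities are implied.

Suppose that we are given a split $\beta_1=\beta_{11}\wedge\beta_{12}$ in which every variable of $\beta_{11}$ is single-mapping. The two parts may share variables. By Lemma 2.1, containment holds if and only if $P\subseteq\mu_0(\beta_{11})$ for some containment mapping $\mu_0$, and

$$P\subseteq\bigcup_\mu\mu(\beta_{12}).\tag{2}$$

An inequality is *monotone* if it has the form $X\le p\cdot\overline Y+c$ or $p\cdot\overline Y\ge c$ with $p\ge0$, or is the strict version of one of these. Here $X$ may occur in $\overline Y$. A monotone inequality is *substochastic* if it has the second form or the entries of $p$ sum to at most 1. Preprocessing preserves both properties.

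**Definition 3.1.** Let $\beta_1$ be closed and split as above, and let $A$ be the matrix of $\beta_{12}$. The pair $(Q_1,Q_2)$ is *$r$-admissible* in each of the following cases.

1. $A$ has at most one row, and $\beta_2$ consists of arbitrary linear comparisons.
2. $A$ is a chain with at most $r$ nonzero entries per row, and $\beta_2$ consists of monotone inequalities and linear disequations.
3. $A$ is substochastic with at most $r$ nonzero entries per row, and $\beta_2$ consists of substochastic inequalities and linear disequations.

The inequalities of Scal are monotone, and those of Diff are substochastic.

### 3.2 Blocks

In this subsection we assume case 2 or case 3. A *form* is an affine function $p\cdot x+c$ on $\mathbb R^n$ with *slope* $p\ge0$. A *block* is given by a coordinate $j$, its *pivot*, and two finite sets of forms, its *guards* and its *bounds*. It denotes the polyhedron

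$$B=\{x:\ g(x)\le0\text{ for every guard }g,\quad x_j\ge\ell(x)\text{ for every bound }\ell\}.$$

A point lies *strictly* in $B$ if it satisfies all these inequalities strictly. Since forms are nondecreasing,

$$v\in B,\quad x\le v,\quad x_j=v_j\quad\Longrightarrow\quad x\in B.\tag{3}$$

For $\varepsilon,\eta>0$ we define a finite family $\mathcal B(\varepsilon,\eta)$ with two kinds of blocks.

- For each containment mapping $\mu$, write $\beta_{12}$ as in (1), relax each inequality by $\varepsilon$, and apply $\mu$. This gives a block $B_\mu$ with pivot $\mu(Z)$. If $\mu(Z)$ is a constant, or there is no $Z$, then all inequalities are guards and we take the pivot to be 1.
- For each inequality $x_j\le\ell(x)$ of $P$, take the block $x_j\ge\ell(x)+\eta$, with pivot $j$. For each inequality $g(x)\ge0$ of $P$, take the block $g(x)+\eta\le0$, with pivot 1.

Applying $\mu$ adds up the weights of variables with the same image, and removes the weights of variables sent to constants. Hence in case 2 the bounds of any one block have pairwise comparable slopes. In case 3 every bound has a slope of sum at most 1.

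**Lemma 3.2.** *Rational numbers $M,\varepsilon>0$ with the following properties can be computed in polynomial time.*

*(a) If (2) fails, some point of $(-M,M)^n$ lies in no block of $\mathcal B(\varepsilon,\eta)$, for any $\eta>0$.*

*(b) If (2) holds, then for some $\eta>0$ every point of $[-M,M]^n$ lies strictly in a block of $\mathcal B(\varepsilon,\eta)$.*

*Proof.* (a) Take an uncovered point of $P$. For each $\mu$, select an inequality $a_\mu\cdot x\le c_\mu$ of $\mu(\beta_{12})$ that the point violates. Maximize $s$ subject to $x\in P$, $s\le1$, and $a_\mu\cdot x\ge c_\mu+s$ for all $\mu$. The optimum is positive, and it is attained at a point whose size is bounded by a fixed polynomial in the input size. So for a suitable polynomially bounded $k$, this point has $|x_j|<2^k$ for all $j$ and $s>2^{-k}$. Put $M=2^k$ and $\varepsilon=2^{-k}$. Then $x$ lies in no $B_\mu$. Being in $P$, it lies in no block of the second kind.

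(b) Let $K$ be the set of points of the cube that lie strictly in no $B_\mu$. It is compact, and by (2) it is disjoint from $P$. If $K$ is empty, any $\eta$ will do. Otherwise, the largest violation of an inequality of $P$ is a positive continuous function on $K$. Choose $\eta>0$ below its minimum. ∎

## 4. Query containment using descents

This section proves our upper bound.

**Theorem 4.1.** *For every fixed $r$, containment is NP-complete for $r$-admissible pairs.*

There may be exponentially many blocks. We certify that they cover the cube by a short decreasing path that starts at its top corner.

### 4.1 Descents

**Definition 4.2.** A *descent* with $T$ steps is a sequence $u^0\ge u^1\ge\dots\ge u^T$ in $\mathbb R^n$ such that, whenever $u^t_j<u^{t-1}_j$, some block with pivot $j$ contains both $u^{t-1}$ and $u^t$. It is *complete* if $u^0=M\mathbf 1$ and some coordinate of $u^T$ is at most $-M$.

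**Example 4.3.** Consider the queries

$$Q_1:\ q()\ \text{:-}\ a(X,Y,Z),\ X\le Z,\ Y\le Z,$$

$$Q_2:\ q()\ \text{:-}\ a(x_1,x_2,x_3),\ a(x_2,x_3,x_1),\ a(x_3,x_1,x_2).$$

Containment holds because one of the three values is the largest, and all three containment mappings are needed. Their blocks have different pivots, and each contains the diagonal. So the single step from $M\mathbf 1$ to $-M\mathbf 1$ is a complete descent.

**Lemma 4.4.** *If a complete descent exists, every $x\in(-M,M)^n$ lies in a block.*

*Proof.* Join consecutive points of the descent by segments. The condition $x<v$ holds at the start of this path and fails at its end. Let $v$ be the first point where it fails. Then $x\le v$, and $x_j=v_j$ for some $j$. Coordinate $j$ decreases on the segment that arrives at $v$. By convexity, $v$ lies in a block with pivot $j$. By (3), so does $x$. ∎

### 4.2 Dividing a descent into phases

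In Subsections 4.2–4.4 we assume (2) and fix $\eta$ as in Lemma 3.2(b). Let $\mathcal H$ consist of the following forms:

- all guards;
- the forms $x_j+M$;
- the differences $\ell-\ell'$ of two bounds of one block, whenever the difference has nonnegative slope.

If $Q_2$ has $N$ terms, a row of $A$ has at most $N^r$ images under containment mappings. Therefore $\mathcal H$ has polynomial size.

Fix $u$ with $-M\mathbf 1<u\le M\mathbf 1$, and put

$$R=\{x\le u:\ h(x)\ge0\text{ for all }h\in\mathcal H\text{ with }h(u)>0\}.$$

This is a compact convex subset of the cube. If $w\in R$ and $w\le x\le u$, then $x\in R$. An *exit* is a point of $R$ at which some $h\in\mathcal H$ with $h(u)>0$ vanishes. If $w\in R$ is not an exit and $0\ne d\ge0$, then the ray $w-td$ stays in $R$ until it reaches an exit at some $t>0$.

**Lemma 4.5.** *There is a descent from $u$ to an exit with at most $n+1$ steps.*

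The proof occupies the rest of this subsection and the next two. Call a block *active* if all its guards are nonpositive at $u$, and hence on $R$. A guard that is negative at a point of $R$ cannot be positive at $u$. Lemma 3.2(b) therefore gives:

$$\text{every point of }R\text{ lies strictly in an active block.}\tag{4}$$

If an active block has no bounds, we lower its pivot coordinate until we reach an exit, and we are done. So assume that every active block has a bound.

**Lemma 4.6.** *Let $w\in R$, and let $s$ be a positive vector. Suppose that for each $j$ with $w_j<u_j$ there is an active block with pivot $j$ whose bounds $\ell(x)=p\cdot x+c$ all satisfy $\ell(w)\le w_j$ and $p\cdot s\le s_j$. Then there is a descent in $R$ from $u$ to $w$ with at most $n$ steps.*

*Proof.* Let $x(t)=\min(u,w+ts)$, taken coordinatewise. As $t$ decreases from a large value to 0, this point moves in $R$ from $u$ to $w$ along at most $n$ segments. If coordinate $j$ moves on a segment, then $w_j<u_j$ and $x_j(t)=w_j+ts_j$ on the whole segment. There, each bound of the corresponding block satisfies

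$$\ell(x(t))\le\ell(w+ts)\le w_j+ts_j=x_j(t).$$

So the segment lies in that block. ∎

### 4.3 The substochastic case

Let $W$ be the set of points $w\in R$ such that, for every $j$, either $w_j=u_j$ or $w$ lies in an active block with pivot $j$. This set is compact and contains $u$. Choose $w\in W$ with the least sum of coordinates.

Suppose that $w$ is not an exit. By (4), it lies strictly in an active block $B$, say with pivot $j$. If we decrease $w_j$ slightly, the point stays in $R$ and in $B$. By (3), it also stays in each block that contains $w$ and has a pivot other than $j$. So it stays in $W$, contrary to the choice of $w$.

Thus $w$ is an exit. All slopes of bounds have sum at most 1, so Lemma 4.6 applies with $s=\mathbf 1$. This proves Lemma 4.5 in case 3.

### 4.4 The chain case

We first show that on $R$ each active block $B$ has only one relevant bound. Among the bounds of $B$ that are largest at $u$, let $\ell_B$ have the least slope. Let $\ell$ be any bound of $B$.

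- If the slope of $\ell$ is at least that of $\ell_B$, then $\ell-\ell_B$ is nondecreasing and is nonpositive at $u$. So it is nonpositive on $R$.
- Otherwise $\ell$ has a smaller slope, and it is not largest at $u$. Then $\ell_B-\ell$ belongs to $\mathcal H$ and is positive at $u$. So it is nonnegative on $R$.

Hence deleting all bounds except $\ell_B$ leaves $B\cap R$ unchanged. The descent that we construct stays in $R$, so we make this deletion.

A *policy* chooses for each coordinate $j$ either the constant form $u_j$ or the bound of an active block with pivot $j$. It defines a map $x\mapsto\Pi x+c$ with $\Pi\ge0$. Call the policy *stable* if $\Pi s<s$ for some positive vector $s$. In that case $(I-\Pi)^{-1}=\sum_{k\ge0}\Pi^k$, and the map has a unique fixed point.

The policy that chooses all the constants $u_j$ is stable and has fixed point $u$. Among the finitely many stable policies with fixed point in $R$, take one whose fixed point $w$ has the least sum of coordinates. Let $\Pi,c,s$ belong to this policy. Lemma 4.6 gives a descent from $u$ to $w$ with at most $n$ steps. If $w$ is an exit, we are done.

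Otherwise, by (4), there is an active block $B$ with pivot $j$ and $w_j>\ell_B(w)$. Let $e_j$ be the $j$th unit vector, and put $d=(I-\Pi)^{-1}e_j\ge e_j$. Let $t_1>0$ be the first value for which $w-t_1d$ is an exit.

For $i\ne j$ we have $d_i=(\Pi d)_i$. So the equation $x_i=(\Pi x+c)_i$ holds along the whole ray $w-td$. If such a coordinate $i$ moves, then row $i$ of $\Pi$ is nonzero. That row therefore comes from an active block with pivot $i$, and this block contains the segment from $w$ to $w-t_1d$. It remains to show that $w-t_1d\in B$, for then this segment is one more step of the descent.

Suppose not. The function $x_j-\ell_B(x)$ is then positive at $w$ and negative at $w-t_1d$. It vanishes at $w'=w-t_0d$ for some $0<t_0<t_1$, and the slope $p$ of $\ell_B$ satisfies $p\cdot d<d_j$. Change the policy at $j$ to $\ell_B$, and let $\Pi'$ be the new matrix. The new policy fixes $w'$. For $i\ne j$ and every $\delta>0$,

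$$(\Pi'(d+\delta s))_i=d_i+\delta(\Pi s)_i<d_i+\delta s_i.$$

For small $\delta$ we also have $p\cdot(d+\delta s)<d_j+\delta s_j$. So the new policy is stable. Its fixed point $w'\in R$ has a smaller sum than $w$, a contradiction. This completes the proof of Lemma 4.5. ∎

### 4.5 Proof of the upper bound

*Proof of Theorem 4.1.* NP-hardness is inherited from CQ containment [7]. For membership, preprocess $Q_2$, guess a containment mapping $\mu_0$, and check $P\subseteq\mu_0(\beta_{11})$ by linear programming. It remains to certify (2).

In case 1 there is nothing more to check if $A$ has no rows. If it has one row, (2) says that the convex sets $P\setminus\mu(\beta_{12})$ have empty intersection. By Helly's theorem, at most $n+1$ of them already have empty intersection. We guess these mappings and check one linear system.

In cases 2 and 3, suppose that (2) holds. Starting from $M\mathbf 1$, apply Lemma 4.5 until a coordinate reaches $-M$. Each application makes another form of $\mathcal H$ nonpositive, and that form stays nonpositive afterwards. So there is a complete descent with $T\le(n+1)|\mathcal H|$ steps.

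The certificate specifies $T$ and a coordinate that is at most $-M$ at the end. For each step and each coordinate $j$, it either declares that $j$ does not move or names a block with pivot $j$. A block is named by a containment mapping or by an inequality of $P$. Given these choices, the requirements of Definition 4.2 are linear in $u^1,\dots,u^T$ and $\eta$. The verifier checks the mappings and tests whether the system has a solution with $\eta>0$.

We have shown that some certificate is accepted if (2) holds. Conversely, an accepted certificate implies (2), by Lemmas 4.4 and 3.2(a). ∎

*Proof of Theorem 1.1(a).* After negating all values if necessary, each input is an $r$-admissible pair with $\beta_{11}$ empty. For hardness, take two CQs and some $A\in\mathcal A$. Add $t(\overline X),\,A\overline X\le0$ to the containing query and $t(0,\dots,0)$ to the contained query, where $t$ and $\overline X$ are fresh. This does not affect containment. ∎

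## 5. When containment is harder

### 5.1 From satisfiability to containment

Fix $A$ and $b$. An instance of $\mathrm{Sat}(A,b,L)$ is a set of comparisons from $L$ together with a set of *constraints* $A\overline x\not\le b$ on tuples of variables. The question is whether they have a common solution.

**Lemma 5.1.** *If $Ax\le b$ has a solution and $\mathrm{Sat}(A,b,L)$ is NP-hard, then $\mathrm{Cont}(\{A\},L)$ is $\Theta_2^p$-complete.*

*Proof.* Membership follows by the standard census argument. Since $A$ is fixed, the set $S$ of tuples $\mu(\overline X)$ has polynomial size. Binary search with an NP oracle determines $|S|$. One more query asks for $|S|$ mappings with distinct images of $\overline X$, together with a point of $P$ that none of them covers. By Lemma 2.1 this decides containment.

For hardness, let $\omega$ denote the clique number. Deciding whether two graphs satisfy $\omega(G)\ge\omega(H)$ is $\Theta_2^p$-complete. This is the comparison of minimum vertex covers [15, 17], after padding the graphs to equal order and complementing them.

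Let $G$ have $N\ge2$ vertices. For $i=1,\dots,N$, build an instance $I_i$ of $\mathrm{Sat}(A,b,L)$ that is satisfiable exactly when $\omega(H)>i$, using disjoint sets of variables. We may assume that the comparisons of $I_i$ alone are satisfiable. If they are not, we replace $I_i$ by the instance $\overline x=v,\ A\overline x\not\le b$, where $v$ is a rational point with $Av\le b$.

Let $G_i$ be $G$ with $N-i$ new vertices, each adjacent to all other vertices. It has an $N$-clique exactly when $i\le\omega(G)$. Name the vertices by constants.

The Boolean query $Q_2$ has the comparisons of all the $I_i$ and the following subgoals: $a(x)$ for each variable $x$; $t(i,\overline x)$ for each constraint of $I_i$; and $e(i,u,v)$ for each ordered pair of adjacent vertices of $G_i$. The containing query is

$$Q_1:\ q()\ \text{:-}\ t(V,\overline X),\ \bigwedge_{1\le k<l\le N}e(V,Y_k,Y_l),\ A\overline X\le b.$$

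Containment fails exactly when $Q_1$ is false on $\nu(Q_{20})$ for some solution $\nu$ of $\beta_2$. This means that $\nu$ satisfies every $I_i$ with $i\le\omega(G)$. Such a $\nu$ exists exactly when $\omega(H)>\omega(G)$. ∎

Say that $(A,b)$ *realizes* a homogeneous constraint $Cx\not\le0$ if, on some neighbourhood of $x=0$, the constraint is equivalent to an existentially quantified conjunction of Diff comparisons and constraints $Ay\not\le b$.

**Lemma 5.2.** *Fix finitely many homogeneous constraints realized by $(A,b)$. Satisfiability of systems built from these constraints and comparisons from $L$ reduces in polynomial time to $\mathrm{Sat}(A,b,L)$.*

*Proof.* A satisfiable system has a solution with all entries bounded in absolute value by a computable number $M$ of polynomial length. To see this, select a true disjunct of each constraint and each disequation, and apply the size bound of Section 2.

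Let all the realizations be valid for entries in $[-\delta,\delta]$, where $\delta>0$ is rational. Multiply the additive constants of all comparisons by $\delta/M$. This scales the solution set by the same factor. Restrict all variables to $[-\delta,\delta]$, and then substitute the realizations. ∎

### 5.2 The hard matrices

The next two lemmas are proved in Appendices A and B.

**Lemma 5.3.** *Suppose that $A$ has at least two rows and that neither $A$ nor $-A$ is pivoted. Then $\mathrm{Sat}(A,b,\mathrm{Diff})$ is NP-hard for some $b$ such that $Ax\le b$ is solvable.*

**Lemma 5.4.** *Suppose that $A$ is pivoted and is not a chain. Let $L=\mathrm{Scal}$, or let $L=\mathrm{Diff}$ and suppose that $A$ is neither substochastic nor amplifying. Then $\mathrm{Sat}(A,b,L)$ is NP-hard for some $b$ such that $Ax\le b$ is solvable.*

*Proof of Theorem 1.1(b).* The matrix has at least two rows. Let $L$ be Diff or Scal. If neither $A$ nor $-A$ is pivoted, Lemma 5.3 applies. Otherwise we may assume that $A$ is pivoted, and Lemma 5.4 applies. In both cases Lemma 5.1 finishes the proof.

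Let $L=\mathrm{Lin}$ and take $b=\mathbf 1$. Two rows $a,a'$ are not positive multiples of each other, so there is a rational $d$ with $a\cdot d>0>a'\cdot d$. The set $\{t:A(td)\le b\}$ is a bounded closed interval of positive length. Using linear equations, we can therefore express $w\notin[0,1]$.

Given a 3-CNF formula, take one such variable $w$ for each propositional variable, and require $-1/8<w<9/8$. Represent its two literals by $w$ and $1-w$. Require the three literals of each clause to have sum at least $1/2$. This system is satisfiable exactly when the formula is, so Lemma 5.1 applies again. ∎

### 5.3 The bound on the number of variables per comparison

**Proposition 5.5.** *Without the bound $r$, containment is $\Pi_2^p$-hard. This holds even if $A$ has two rows and is both a chain and substochastic, and $\beta_2$ is $0\le z\le1$.*

*Proof.* Consider a sentence $\forall\xi_1\dots\xi_k\,\exists\xi_{k+1}\dots\xi_m\,\varphi$, with $\varphi$ in 3-CNF. Let $Q_2$ have the subgoals $a(z)$, $\mathit{neg}(0,1)$ and $\mathit{neg}(1,0)$, and the seven subgoals $\mathit{or}(\cdot,\cdot,\cdot)$ on the nonzero Boolean triples.

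Let $Q_1$ have the subgoal $a(Z)$, a subgoal $\mathit{neg}(X_i,X_i')$ for each $i$, and one $\mathit{or}$ subgoal for each clause, with $X_i'$ standing for $\neg\xi_i$. Its comparisons are

$$Z\ge\sum_{i\le k}2^{-i}X_i,\qquad Z+\sum_{i\le k}2^{-i}X_i'\le1.$$

Containment mappings correspond to satisfying assignments of $\varphi$. An assignment covers the interval $[s,s+2^{-k}]$, where $s=\sum_{i\le k}2^{-i}\xi_i$. These intervals cover $[0,1]$ exactly when the sentence is true. ∎

## 6. Acyclic queries and certain answers

For order comparisons a descent can be carried out on a finite grid. The procedure is the propagation algorithm for max-closed constraints [11], with violated constraints found by query evaluation.

**Theorem 6.1.** *Let $Q_1$ be a CQAC whose comparisons are closed comparisons on head variables, together with any number of comparisons $X\le c$, $Z\ge c$ and $Z\ge X$, for one variable $Z$. Let $Q_2$ be any CQAC. Containment is decidable in polynomial time if the relational subgoals of $Q_1$ are acyclic, and also if $Q_1$ is fixed.*

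*Proof.* Let $\beta_{11}$ consist of the comparisons on head variables. Under either hypothesis we can find a mapping $\mu_0$, if one exists, in polynomial time [18]. We then check $P\subseteq\mu_0(\beta_{11})$.

Let $C$ consist of the constants of both queries and $n$ further values in each open interval into which they divide the line. Only order types matter, so (2) fails exactly when it has a counterexample in $C^n$. Start with $u=(\max C)\mathbf 1$, and maintain the invariant that every counterexample $x\in C^n$ satisfies $x\le u$.

- If $u$ violates an inequality $x_j\le t$ of $P$, where $t$ is a term, lower $u_j$ to the next value of $C$.
- If $u$ satisfies some $\mu(\beta_{12})$ with $\mu(Z)=x_j$, lower $u_j$ in the same way. The invariant is preserved by (3).
- If $u$ violates an inequality $x_j\ge c$ of $P$, or satisfies some $\mu(\beta_{12})$ in which $Z$ is absent or is sent to a constant, then there is no counterexample. The same is true if a coordinate has to be lowered below $\min C$.

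If none of these rules applies, $u$ is a counterexample. There are at most $n|C|$ rounds.

To search for $\mu$, try each term of $Q_2$ as the image of $Z$. Every comparison, evaluated at $u$, then restricts the image of at most one variable. These restrictions are selections on the relational subgoals, so acyclic query evaluation [18] finds $\mu$. If $Q_1$ is fixed, we can enumerate all mappings. ∎

A tuple is a *certain answer* on a view instance $\mathcal I$ if it is an answer on every database $D$ with $\mathcal I\subseteq\mathcal V(D)$. We assume that such a database exists.

**Corollary 6.2.** *For a fixed query $Q_1$ as in Theorem 6.1 and arbitrary CQAC views $\mathcal V$, the certain answers can be computed in polynomial time.*

*Proof.* Replace each fact of $\mathcal I$ by the body of its view, with fresh nondistinguished variables. Let $Q_{\bar t}$ have this body and the constant head $\bar t$. The body holds in $D$ exactly when $\mathcal I\subseteq\mathcal V(D)$. So $\bar t$ is certain exactly when $Q_{\bar t}\sqsubseteq Q_1$. By Lemma 2.1, such a tuple consists of constants of $\mathcal I$, $\mathcal V$ and $Q_1$. We apply Theorem 6.1 to these polynomially many candidates. ∎

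Without the comparisons $Z\ge X$, polynomial-time computation of certain answers was shown in [2].

## 7. Conclusions

The NP containment test for one lower bound extends to two families of closed linear systems with boundedly many variables per comparison: the substochastic systems and the chains. For contained queries in Scal or Lin, Theorem 1.1 classifies every coefficient matrix.

For Diff the classification is incomplete. We leave open the amplifying matrices that are not chains, and their negatives. An example is the matrix of $Z\ge2X+c,\ Z\ge2Y+d$. The lower bounds of Theorem 1.1 use at least difference comparisons in the contained query, and we do not claim them when it has only order comparisons. Strict linear comparisons in the containing query also remain to be studied, since Lemma 2.1 depends on closedness.

## Appendix A. Proof of Lemma 5.3

**Separating the signs.** Write $A=A^+-A^-$, where $A^+$ and $A^-$ are the entrywise positive and negative parts. Put $b=(A^++A^-)\mathbf 1$, so that $A0\le b$. For vectors $x,z$ with entries in $[-1,1]$, maximizing each row over a box gives

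$$\exists y\,(z-\mathbf 1\le y\le x+\mathbf 1\ \wedge\ Ay\not\le b)\iff A^+x-A^-z\not\le0.$$

So $(A,b)$ realizes the constraint $Cv\not\le0$, where $C$ is $[A^+,-A^-]$ without its zero columns. By Lemma 5.2 we may use this constraint freely.

Call a column of $C$ *positive* or *negative* according to the sign of its nonzero entries. By hypothesis there are at least two columns of each kind. The rows of $C$ are nonzero, lie in one closed orthant, and are not positive multiples of each other. Hence $C$ has rank at least two.

**Three binary relations.** Setting all but two arguments of the constraint to zero defines an open cone in the plane. Two positive columns give a cone $R$, and two negative columns give a cone $S$. They satisfy

$$R(x,y)\Rightarrow x>0\vee y>0,\qquad S(x,y)\Rightarrow x<0\vee y<0.$$

There are $\lambda,\lambda'>0$ such that, for all $t\ne0$ and $\epsilon>0$,

$$R(t+\epsilon,-\lambda t)\quad\text{and}\quad S(t-\epsilon,-\lambda't).\tag{5}$$

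For $R$, if some row has two positive entries $\alpha,\alpha'$ in the chosen columns, take $\lambda=\alpha/\alpha'$. Otherwise $R(x,y)$ is exactly $x>0\vee y>0$, and $\lambda=1$ works. The argument for $S$ is symmetric.

Next we define an open cone $R'$ that implies $x>0\vee y>0$ and contains two opposite points $\pm d$ with $d_1,d_2\ne0$. Let $T$ be the cone given by two linearly independent columns. Two rows are independent on these columns, so $T$ contains opposite points $\pm e$. By openness we may take $e_1,e_2\ne0$.

If both columns are positive, put $R'=T$. The case of two negative columns reduces to this one by negating all values. If the first column is positive and the second is negative, put

$$R'(x,y)\iff\exists z\,\bigl(T(x,z)\wedge R(z,y)\bigr).$$

Since $T(x,z)$ implies $x>0\vee z<0$, the relation $R'$ implies $x>0\vee y>0$. It contains $\pm(e_1,-\lambda e_2)$, with the witnesses $z=\pm e_2+\epsilon$ for small $\epsilon>0$.

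**A set with a gap.** Define

$$U(v)\iff\exists y_1,y_2,y_3\ \bigl(R'(v-1,y_1)\wedge S(y_1,y_2)\wedge R'(y_3,y_2)\wedge S(v,y_3)\bigr).$$

If $0\le v\le1$, the four conjuncts successively force $y_1>0$, $y_2<0$, $y_3>0$ and $v<0$. So $U$ misses $[0,1]$.

Now replace $v-1$ by $v$. By (5) and openness, the resulting homogeneous system has the solution

$$(v,y_1)=d-(\epsilon,\epsilon),\qquad(y_3,y_2)=-\lambda'd$$

for small $\epsilon>0$, and likewise with $-d$ in place of $d$. By openness again, large multiples of these solutions satisfy the original system. So $U$ has points on both sides of $[0,1]$.

The set $U$ is a finite union of open intervals with rational or infinite endpoints. Hence there are rationals $a<a'$ such that, for all small $\delta>0$,

$$U\cap(a-\delta,a'+\delta)=(a-\delta,a)\cup(a',a'+\delta).$$

**The reduction.** Represent each propositional variable by a variable $v$ in this set. The lower interval means false and the upper interval means true.

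Consider a clause with at most two positive and at most two negative literals. In the constraint $Cx\not\le0$, put $v-a$ in a positive column for each positive literal $v$. Put $v-a'$ in a negative column for each negative literal $\neg v$. Use distinct columns, and put zero in all the others.

If all literals are false, every row has a nonpositive value. If a literal is true, take a row with a nonzero entry in its column. That entry contributes at least a fixed positive amount, while the false literals contribute $-O(\delta)$. For a sufficiently small fixed $\delta$, the constraint is therefore equivalent to the clause.

Satisfiability of such clauses is NP-hard. Indeed, two binary clauses define the complement of a variable, and complements let us remove from a 3-CNF formula all clauses with three literals of the same sign. ∎

## Appendix B. Proof of Lemma 5.4

Call a continuous nondecreasing function $f$ a *gate* if $z<f(\overline x)$ or $z\le f(\overline x)$ can be expressed by realized constraints and comparisons from $L$. Constants, the shifts $x+c$, and $\min(x,y)$ are gates.

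Given a circuit of gates, introduce one variable and the corresponding constraint for each gate. For fixed inputs, the supremum of the feasible values of the output variable is the value of the circuit, by monotonicity and continuity.

### B.1 Choosing $b$

We choose $b$ so that the following functions are gates.

1. $G(x,y)=\max(p_1x+p_2y,\ q_1x+q_2y)$, where $p_1>q_1\ge0$ and $q_2>p_2\ge0$, and each of its two linear parts.
2. $x\mapsto Ex$, for some $E>1$.
3. $x\mapsto\kappa x$, for some $0<\kappa<1$, unless $G(x,y)=\max(x,y)$.

Here $p$ and $q$ are incomparable weight vectors, and subscripts denote two suitable coordinates. We form a list of weight vectors that begins with $p,q$.

For $L=\mathrm{Scal}$ the list ends there, because $L$ itself provides gates 2 and 3.

For $L=\mathrm{Diff}$ the matrix is not amplifying. So either all weights are 0 or 1, in which case $G=\max$, or some weight vector $w$ has an entry in $(0,1)$. In the latter case, if $w$ lies strictly between $p$ and $q$ on their segment, replace $q$ by $w$. The pair remains incomparable. Then append $w$ unless it is already listed. In both cases, append a weight vector of sum greater than 1 unless one is already listed. Each appended vector lies outside the convex hull of its predecessors. Its row therefore lies outside the cone generated by the preceding rows.

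Give the rows of $p$ and $q$ the right-hand side 0. These rows are linearly independent. Mark four rational points that satisfy both: one where both are tight, one where only the first is tight, one where only the second is tight, and a point $o$ where neither is tight.

Now treat each appended row $a$ in turn. Farkas' lemma gives a rational $d$ with $a\cdot d>0$ and $a'\cdot d\le0$ for all preceding rows $a'$. Choose the right-hand side of $a$ above its values at all marked points. Then mark the point of the ray $o+td$, $t>0$, at which $a$ is tight. Finally, give each unlisted row a right-hand side above its values at all marked points.

All marked points satisfy $Ax\le b$. Near a marked point, only the rows that are tight there can be violated. Translation to these points realizes $z<\max(p\cdot\overline y,q\cdot\overline y)$, and also $z<v\cdot\overline y$ for each listed vector $v$. Setting arguments to zero, or to a common variable, gives gates 1–3.

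### B.2 Approximating linear functions

Call $f:\mathbb R^k\to\mathbb R$ *approximable* if, given $N$, we can build in time polynomial in $N$ a circuit that is within $2^{-N}$ of $f$ on $[-2^N,2^N]^k$.

Finitely many approximable Lipschitz functions may be used as additional gates. Indeed, in a circuit of description length $s$ over a fixed set of Lipschitz gates, constants and shifts, all values are at most $2^{O(s+N)}$ in absolute value. Errors grow by a factor of at most $2^{O(s)}$. So it suffices to approximate each additional gate with parameter $O(s+N)$.

**Claim.** *Every linear function with nonnegative rational coefficients is approximable.*

*Proof.* If $|x-y|\le\Delta$, the *fold*

$$(x,y)\mapsto\bigl(\max(x,y)-\Delta/4,\ \min(x,y)+\Delta/4\bigr)$$

preserves the sum and leaves a difference of at most $\Delta/2$. After $k$ folds, with $\Delta$ halved each time, both entries are within $2^{-k-1}\Delta$ of $(x+y)/2$. If $G=\max$, this shows that $x/2$ is approximable. So we may assume that gate 3 is available in all cases.

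For any $t>0$, a composition of $O(1+|\log t|)$ gates of types 2 and 3 multiplies by a factor in $(t/E,t]$. To obtain it, apply $\kappa$ until the factor is at most $t$, and then apply $E$ as long as the factor stays at most $t$. Call these factors *available*.

Given $N'$, we can compute a rational $\sigma\in(1/E,1]$ and a circuit that is within $2^{-N'}$ of $\sigma(x+y)$ on $[-2^{N'},2^{N'}]^2$. There are two cases.

- If $p_2>0$, the circuit $p_1(p_2x)+p_2(p_1y)$ computes a positive multiple of $x+y$. The case $q_1>0$ is symmetric.
- If $p_2=q_1=0$, put $\lambda=p_1q_2$. Both $\lambda\max(x,y)=G(q_2x,p_1y)$ and $\lambda\min(x,y)$ are computed by circuits. With the shifts scaled by powers of $\lambda$, we can compute $\lambda^k$ times the result of $k$ folds. Take $\Delta=2^{N'+1}$ and $k=2N'+1$.

In both cases an available factor brings the coefficient of $x+y$ into $(1/E,1]$.

Next we approximate $\rho x$, for a rational $\rho$ in a fixed compact subinterval of $(0,\infty)$. Put $\rho_0=\rho$. For $i=1,\dots,m$, choose an available factor $c_i$ with

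$$\frac{\rho_{i-1}}{2E}<\sigma^ic_i\le\frac{\rho_{i-1}}2,\qquad\text{and put}\quad\rho_i=\rho_{i-1}-\sigma^ic_i.$$

Then $2^{-i}\rho\le\rho_i\le(1-\frac1{2E})^i\rho$. The recursion $z_m=0$, $z_{i-1}=\sigma(c_ix+z_i)$ gives $z_0=(\rho-\rho_m)x$. For some $m=O(N)$, this is within $2^{-N-1}$ of $\rho x$ whenever $|x|\le2^N$.

We have $|\log c_i|=O(N)$, and all intermediate values are at most $2^{O(N)}$ in absolute value. These bounds are uniform in $\sigma\in(1/E,1]$. We can therefore fix a sufficiently large $N'=O(N)$ before computing $\sigma$. Since $\sigma\le1$, the $m$ approximate additions contribute an error of at most $m2^{-N'}\le2^{-N-1}$.

Finally, multiplying an approximation of $\sigma(x+y)$ by $1/\sigma\in[1,E)$ in this way approximates $x+y$. The claim follows. ∎

### B.3 The reduction

Put $\alpha=q_1/(p_1-q_1)$ and $\alpha'=p_2/(q_2-p_2)$. Then

$$G\Bigl(\frac u{p_1-q_1},\frac v{q_2-p_2}\Bigr)=\alpha u+\alpha'v+\max(u,v).$$

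Add $\alpha'u+\alpha v$, and multiply by $\tau=1/(1+2\alpha+2\alpha')\in(0,1]$. This gives the first of the following functions. By the claim, all three are approximable:

$$H^+(u,v)=(1-\tau)\tfrac{u+v}2+\tau\max(u,v),$$

$$H^-(u,v)=(1-\tau)\tfrac{u+v}2+\tau\min(u,v),$$

$$F(u,v)=\tfrac12\Bigl(H^+(u,v)+(1-\tau)\tfrac{u+v}2+\tau u\Bigr).$$

They satisfy

$$H^\pm(y+d,y-d)=y\pm\tau|d|,\qquad F(y+d,y-d)=y+\tau\max(d,0).$$

Let $\varphi$ be a 3-CNF formula in the variables $\xi_0,\dots,\xi_{n-1}$. For a real input $y$, define $e_0=y$ and $e_i=|e_{i-1}|-2^{n-i}$. The recursion

$$U_0^+=2y,\qquad U_0^-=0,\qquad U_i^\pm=H^\pm(U_{i-1}^+,U_{i-1}^-)\mp\tau^i2^{n-i}$$

computes $U_i^\pm=y\pm\tau^ie_i$. Represent the literals $\xi_i$ and $\neg\xi_i$ by

$$F(U_i^+,U_i^-)=y+\tau^{i+1}\max(e_i,0),\qquad F(U_i^-,U_i^+)=y+\tau^{i+1}\max(-e_i,0).$$

Average the three literals of each clause, and let $f(y)$ be the minimum over all clauses.

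If $f(y)>y$, then making $\xi_i$ true exactly when $e_i>0$ satisfies $\varphi$.

Conversely, take a satisfying assignment. Put $e_n=0$ and $e_{i-1}=\pm(e_i+2^{n-i})$, with the plus sign exactly when $\xi_{i-1}$ is true. Downward induction gives $|e_i|\le2^{n-i}-1$, and hence $|e_{i-1}|=e_i+2^{n-i}\ge1$. So these are the values generated by $y=e_0\in[-2^n,2^n]$, and their signs agree with the assignment. For this $y$ we have $f(y)\ge y+\gamma$, where $\gamma=\tau^n/3$.

In polynomial time, build a circuit of gates that is within $\gamma/4$ of $f$ on $[-2^n,2^n]$. Take its constraints, with output variable $z$, and add the Diff comparisons

$$-2^n\le y\le2^n,\qquad z\ge y+\gamma/2.$$

This system is satisfiable exactly when $\varphi$ is. Lemma 5.2 completes the proof. ∎
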